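# Reinforcement Learning with a Closed Function Class Reduces to Bandits, for Every Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) with nonlinear function approximation usually require either few actions or a condition under which a function can be estimated at all actions at once. We determine what the action space must satisfy when the function class contains the backup of every bounded function and has metric entropy of order $d\log(1/u)$ at scale $u$. Suppose that, at each fixed state, the bandit problem defined by the class can be solved to accuracy $t$ with $Bt^{-\alpha}$ pulls, where $\alpha\ge2$. We show that an $\epsilon$-optimal policy for horizon $H$ can then be learned from $\tilde O(B(dH)^{O(\alpha)}\epsilon^{-\alpha})$ episodes. The action space is arbitrary, and no eluder dimension, coverage, reachability or simulator is assumed. The bandit condition is also necessary, so it characterizes polynomial learnability and, when that exponent is at least two, the optimal exponent of $1/\epsilon$. The corresponding statement for reward-free exploration is false: we construct low-rank MDPs in which it is exponentially harder than learning any one reward.

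## 1 Introduction

An agent in a Markov decision process (MDP) must find good actions at the states it visits, and it must discover which states are worth visiting. The first task is a bandit problem. The second is specific to RL. When the state and action spaces are both large, each task depends on function approximation.

A widely used assumption is *closedness*: the function class contains the Bellman backup of every bounded function of the next state (Wang et al., 2020; Agarwal et al., 2023). It holds in tabular, linear and low-rank MDPs. Its standard analyses also require a small eluder dimension (Russo and Van Roy, 2013). For low-rank MDPs this requirement can be removed, at the price of a polynomial dependence on the number of actions (Agarwal et al., 2020; Modi et al., 2024; Mhammedi et al., 2023a).

Large action spaces have been handled through linear embeddings (Agarwal and Zhang, 2022), smoothness (Bennett et al., 2024) and nonlinear optimal designs (Agarwal et al., 2024). These conditions control the error at all actions by the error at the sampled ones. Many bandit problems are easy without any such control. For example, a concave function in high dimension can be maximized long before it can be estimated. This leaves a gap between the known sufficient conditions and the obvious necessary one.

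*If the function class is an easy bandit problem at each single state, must every MDP for which it is closed be easy to learn?*

We prove that it must.

- **A reduction from RL to bandits.** Given black-box bandit algorithms that use $Bt^{-\alpha}$ pulls, our algorithm uses $\tilde O(B(dH)^{O(\alpha)}\epsilon^{-\alpha})$ episodes (Theorem 5.1). The linear dependence on $B$ and the exponent $\alpha$ are both preserved.
- **A characterization.** RL is at least as hard as the hardest single-state bandit (Proposition 5.2). Hence no weaker condition on the action space gives polynomial sample complexity for all MDPs for which the class is closed.
- **A separation.** There are low-rank MDPs that satisfy our condition but need exponentially many episodes for reward-free exploration (Theorem 5.4). The reduction therefore cannot work by first learning the dynamics.

Our guarantees are statistical. The algorithm enumerates a cover of the class, and its polynomial factors in $d$ and $H$ are large.

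**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a distribution $\nu$, $\|\cdot\|_\nu$ is the $L_2(\nu)$ norm. For a batch of $n$ samples, $\hat{\mathbb E}$ is the empirical mean and $\|\cdot\|_n$ is the empirical $L_2$ norm. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides logarithmic factors and constants that depend on $\alpha$.

## 2 Related Work

**RL with general function approximation.** Wang et al. (2020) and Agarwal et al. (2023) bound regret under closedness in terms of the eluder dimension, extending the linear theory of Jin et al. (2020). Jin et al. (2021) and Xie et al. (2023) use distributional complexity measures. For low-rank MDPs with unknown features, the resulting bounds grow with the number of actions. Hu and Simchi-Levi (2026) study the nonparametric case of Sobolev kernels, which we do not cover.

**Large action spaces.** The closest results are those of Agarwal and Zhang (2022) and Agarwal et al. (2024). They replace the number of actions by an embedding dimension and by the value of a nonlinear G-optimal design, respectively. Both give sufficient conditions, while ours is also necessary. Qin and Zhang (2026) study general action spaces in contextual bandits, where the learner does not control the states.

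**Decision-estimation coefficients.** Foster et al. (2021, 2023) characterize interactive learning up to the log-size of a *model* class. Our assumptions do not bound this size, and that theory does not itself compare an MDP class with its single-state bandits. Lemma 6.1 adapts an idea from their lower bounds, which is to run an algorithm on a reference model.

**Policy covers.** We use policy search by dynamic programming (Bagnell et al., 2003) on a growing list of roll-in policies, as do Misra et al. (2020) and Mhammedi et al. (2023a). Adding the worst test function repeatedly follows Modi et al. (2024). Truncating the comparator to avoid a reachability assumption follows Mhammedi et al. (2023a,b). Those algorithms explore with uniformly random actions. We replace that step, and we use a soft truncation that preserves the exponent of $1/\epsilon$. Appendix A compares the assumptions.

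## 3 Preliminaries

We consider an episodic MDP with horizon $H$, fixed initial state $s_1$, transition kernels $P_1,\dots,P_{H-1}$ and observed rewards $R_1,\dots,R_H$. The action space $\mathcal A$ is an arbitrary measurable space. The state space $\mathcal S$ is countable, which avoids measurability questions, and no bound depends on its size.

Write $z=(s,a)$ and $P_hV(z)=\mathbb E[V(s_{h+1})\mid z_h=z]$. A policy $\pi$ consists of randomized decision rules $\pi_h$, and $f(s,\pi_h)=\mathbb E_{a\sim\pi_h(s)}f(s,a)$. The value functions $V_h^\pi$ and $Q_h^\pi$ take values in $[0,1]$.

For every $\pi$ and $h$, we assume that $\sum_{l\ge h}R_l-Q_h^\pi(z_h)$ is $1$-sub-Gaussian given $z_h$. This holds whenever these returns lie in $[0,1]$. A policy $\hat\pi$ is $\epsilon$-optimal if $V_1^{\hat\pi}(s_1)\ge\sup_\pi V_1^\pi(s_1)-\epsilon$. The learner can only run episodes from $s_1$.

**Function approximation.** The learner knows a class $\mathcal F$ of measurable functions $\mathcal S\times\mathcal A\to[0,1]$.

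**Assumption 3.1 (Closedness).**
(i) $P_hV\in\mathcal F$ for all $h<H$ and all $V:\mathcal S\to[0,1]$.
(ii) $Q_h^\pi\in\mathcal F$ for all $h$ and $\pi$.

**Assumption 3.2 (Metric entropy).** For some $d\ge1$ and every $u\in(0,1]$, the class $\mathcal F$ has a sup-norm $u$-cover, contained in $\mathcal F$, of size at most $(e/u)^d$.

**Remark 3.3.** Wang et al. (2020) ask that $r_h+P_hV\in\mathcal F_0$ for all bounded $V$, where $r_h$ is the mean reward. Part (i) is the same requirement with the reward removed. Their assumption implies ours for the $[0,1]$-valued members of $\mathcal F_0\cup(\mathcal F_0-\mathcal F_0)$, and this changes $d$ by a constant factor. A normalized low-rank MDP of rank $d_0$ with a finite feature class $\Phi$ satisfies both of our assumptions with $d=\tilde O(d_0+\log|\Phi|)$.

**Bandit complexity.** The *slice* of $\mathcal F$ at $s$ is $\mathcal F_s=\{f(s,\cdot):f\in\mathcal F\}$. In the bandit with mean $g\in\mathcal F_s$, pulling $a$ returns an independent $N(g(a),1)$ observation.

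**Definition 3.4.** Let $n_{\mathcal F}(t)$ be the least $n$ with the following property. For each $s$ there is an algorithm that makes $n$ pulls and, for every $g\in\mathcal F_s$, returns an arm $a$ with $g(a)\ge\sup g-t$ with probability at least $2/3$.

This quantity involves no dynamics and no generalization across states.

## 4 Algorithm

Suppose that $n_{\mathcal F}(t)\le Bt^{-\alpha}$ for $t\in(0,1]$, where $B\ge1$ and $\alpha\ge2$. Given $\epsilon,\delta\in(0,1)$, set
$$
\ell=\log\frac{e\alpha dHB}{\epsilon\delta},\quad m=\lceil C_0\alpha d\ell\rceil,\quad T=2Hm,\quad L=2TH,\quad M=4T^2H .
$$
Let $\xi=2^{-J}$ be the largest power of two that is at most $\epsilon/(2000T^7H^4)$, and set
$$
\eta^2=\frac{\xi^\alpha}{2592J^2B},\qquad n=\lceil C_1Lm/\eta^2\rceil .
$$
Here $C_0$ and $C_1$ are large absolute constants. Note that $\eta\le\xi$.

Let $\mathcal G$ be a smallest $\eta$-cover of $\mathcal F$, with the constant function $1/2$ added. To *fit* a response means to regress it on $z_h$ by least squares over $\mathcal G$.

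The algorithm keeps a list $\Pi$ of policies. We write $\mu_h$ for the law of $z_h$ under a uniformly random entry of $\Pi$, and also for its state marginal. Every batch of episodes is fresh.

### 4.1 Action Distributions from Simulated Bandits

Fix a state $s$ and a known function $\hat g:\mathcal S\times\mathcal A\to[0,1]$, which need not belong to $\mathcal F$. For each $j\in[J]$, take the bandit algorithm for $\mathcal F_s$ with accuracy $t_j=2^{-j}$ and $n_j=\lfloor Bt_j^{-\alpha}\rfloor$ pulls. Run it $J$ times independently on artificial observations $N(\hat g(s,a),1)$. This produces $J^2$ candidate arms and uses no episodes.

Let $p(s,\hat g)$ be the law of the candidate with the largest value of $\hat g(s,\cdot)$. For a run at accuracy $t_j$, let $q_j$ be the law of a uniformly chosen pull and $o_j$ the law of the output. Define
$$
q(s,\hat g)=\frac1{2J}\sum_{j=1}^J(q_j+o_j).
$$
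The learner explores with $q$ and acts with $p$.

### 4.2 Optimization at One Stage

Algorithm 1 maximizes the conditional mean of a response $Y$ over the action at stage $h$. It is a real-valued form of the halving algorithm (Littlestone, 1988).

> **Algorithm 1: $\mathrm{Opt}(h,Y)$**
>
> 1. Set $\mathcal V=\mathcal G$.
> 2. Let $\hat g$ be the pointwise lower median of $\mathcal V$.
> 3. Run $n$ episodes with $s_h\sim\mu_h$ and $a_h\sim q(s_h,\hat g)$, observing $Y$. Let $\hat f$ be the fit.
> 4. Let $\mathcal V'=\{f\in\mathcal V:\|f-\hat f\|_n\le3\eta\}$. If $0<|\mathcal V'|<\frac34|\mathcal V|$, set $\mathcal V=\mathcal V'$ and go to Line 2.
> 5. Return the rule $\pi_h(s)=p(s,\hat g)$ and the function $v(s)=\hat g(s,\pi_h)$.

We use it in two backward passes.

- For $y:\mathcal S\to[0,1]$, $\mathrm{Plan}(h,y)$ obtains $\pi_l$ from $\mathrm{Opt}(l,y(s_h))$ for $l=h-1,\dots,1$.
- $\mathrm{Plan}(\mathrm{reward})$ obtains $\pi_l$ from $\mathrm{Opt}(l,\sum_{j\ge l}R_j)$ for $l=H,\dots,1$.

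In both passes, the response is generated by following the rules already found for later stages.

### 4.3 Exploration with Test Functions

To a call $i$ of $\mathrm{Opt}$ with output $(\pi_h,v)$ we attach the *loss*
$$
e_i[f](s)=\sup_af(s,a)-\min\{v(s),f(s,\pi_h)\}.
$$
It measures how badly the call would do at $s$ if the true conditional mean were $f$. We also set $e_0[f](s)=\sup_a|f(s,a)-1/2|$. Every loss takes values in $[0,1]$ and is $2$-Lipschitz in $f$ for the sup norm.

Let $I_h$ consist of the index $0$ and the calls made at stage $h$ in the current iteration of Algorithm 2. The *tests* at stage $h$ are
$$
\mathcal B_h=\Big\{\min\Big\{1,\;M\sum_{i\in I_h}e_i[f_i]\Big\}:\ f_i\in\mathcal G\text{ for }i\in I_h\Big\}.
$$
Let $\nu_h$ be the equal mixture of $\mu_h$ and the law of $(s,a)$ with $s\sim\mu_h$ and $a\sim q(s,1/2)$.

> **Algorithm 2: Exploration by Simulated Bandits**
>
> Start with one arbitrary policy in $\Pi$. For each $h<H$, start a list $\psi_{h+1}$ containing the zero function on $\mathcal S$.
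>
> For $k=1,\dots,T-1$, regard each $\psi_{h+1}$ as a map $\mathcal S\to[0,1]^k$ and do the following.
>
> 1. **Directions.** For each $h<H$, sample $n$ transitions with $z_h\sim\mu_h$. Fit each coordinate of $\psi_{h+1}(s_{h+1})$ to obtain $\hat\phi$. Let $u_1,\dots,u_k$ be the basis of Lemma F.3 for the seminorm $\hat N(c)=\hat{\mathbb E}|c^\top\hat\phi|$.
> 2. **Exploratory policies.** For each $h<H$ and each of its directions $u\in\{\pm u_1,\dots,\pm u_k\}$, obtain $(\pi_h,v_u)$ from $\mathrm{Opt}\big(h,\frac12+\frac{u^\top\psi_{h+1}(s_{h+1})}{2T}\big)$. Obtain $\pi_1,\dots,\pi_{h-1}$ from $\mathrm{Plan}(h,(v_u-\frac12)_+)$. Extend these rules arbitrarily to a policy $\pi^{h,u}$.
> 3. **Candidate.** Set $\hat\pi^k=\mathrm{Plan}(\mathrm{reward})$.
> 4. **Worst test.** For each $h<H$, sample $n$ transitions with $z_h\sim\nu_h$. On this batch, fit the coordinates of $\psi_{h+1}(s_{h+1})$ to obtain $\tilde\phi$. Also fit $b(s_{h+1})$ to obtain $\hat f_b$, for every $b\in\mathcal B_{h+1}$. Select a test that maximizes $\min_{c\in\{-1,0,1\}^k}\|\hat f_b-c^\top\tilde\phi\|_n$.
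> 5. **Update.** Append each selected test to its list $\psi_{h+1}$, and append all policies $\pi^{h,u}$ to $\Pi$.
>
> Run each $\hat\pi^k$ for $n$ episodes and return the one with the largest average return.

Throughout the algorithm, $|I_h|\le2T(H-1)+2\le L$ and $|\Pi|\le TL=2T^2H$.

## 5 Main Results

**Theorem 5.1.** Suppose that Assumptions 3.1 and 3.2 hold and that $n_{\mathcal F}(t)\le Bt^{-\alpha}$ for $t\in(0,1]$, with $B\ge1$ and $\alpha\ge2$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal policy. The number of episodes it uses is at most
$$
C\ell^2m^5H^6\cdot B\Big(\frac{Cm^7H^{11}}{\epsilon}\Big)^{\alpha}\;\le\;(C\alpha dH\ell)^{14\alpha}\cdot\frac{B}{\epsilon^{\alpha}} .
$$

For the converse, let $K_{\mathcal F}(\epsilon,H)$ be the least number of episodes with which some learner returns an $\epsilon$-optimal policy, with probability at least $5/6$, in every MDP of horizon $H$ that satisfies Assumption 3.1. If such an MDP exists with $H\ge2$, then $\mathcal F$ contains all constants in $[0,1]$.

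**Proposition 5.2.** If $\mathcal F$ contains all constants in $[0,1]$, then $K_{\mathcal F}(\epsilon,H)\ge n_{\mathcal F}(6\epsilon)$ for every $H$.

**Corollary 5.3.** Consider classes that satisfy Assumption 3.2 and contain these constants.

1. For any family of such classes, $K_{\mathcal F}(\epsilon,H)$ is bounded by a polynomial in $(d,H,1/\epsilon)$ if and only if $n_{\mathcal F}(\epsilon)$ is bounded by a polynomial in $(d,1/\epsilon)$.
2. For each such class and each $H$,
$$
\max\Big\{2,\limsup_{\epsilon\to0}\frac{\log K_{\mathcal F}(\epsilon,H)}{\log(1/\epsilon)}\Big\}
=\max\Big\{2,\limsup_{\epsilon\to0}\frac{\log n_{\mathcal F}(\epsilon)}{\log(1/\epsilon)}\Big\}.
$$

In reward-free exploration, the learner first interacts without rewards. It must then give an $\epsilon$-optimal policy for every reward in a family simultaneously. In linear MDPs this has the same dependence on dimension and accuracy as learning one reward (Wagenmaker et al., 2022). Under our condition it can be exponentially harder.

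**Theorem 5.4.** For every $d_0\ge1$ there are a class $\mathcal F$, a family of kernels with $H=2$, and a family of rewards with the following properties.

1. Every kernel and reward in these families satisfy Assumption 3.1. Assumption 3.2 holds with $d\le Cd_0$, and $n_{\mathcal F}(t)\le Cd_0^2/t^2$.
2. Reward-free exploration to accuracy $1/(100d_0)$ with success probability $1/2$ requires at least $e^{d_0/8}/2-1$ episodes.

**Remark 5.5 (Examples).** The proof of Theorem 5.1 uses the bound on $n_{\mathcal F}(t)$ only for $t\ge\xi$, so factors logarithmic in $1/t$ can be absorbed into $B$. We obtain $\tilde O(\mathrm{poly}(d,d_0,H)/\epsilon^2)$ episodes in each case below.

- Each slice lies in a $d_0$-dimensional linear space. Here $B=O(d_0^2)$, by G-optimal design.
- Each slice consists of $1$-Lipschitz concave functions on the unit ball of $\mathbb R^{d_0}$. Here $B=\tilde O(\mathrm{poly}(d_0))$ (Agarwal et al., 2011). This covers kernels that are affine in the action and rewards that are concave in it, with nonlinear dependence on the state. Such slices can have eluder dimension exponential in $d_0$, since they may include negated ReLU units (see Dong et al., 2021).

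## 6 Key Techniques

### 6.1 From a Bandit Algorithm to a Regression Guarantee

Suppose that the true mean is close to $\hat g$ on the arms that the simulated algorithm pulls. The algorithm then cannot distinguish the two functions, so its output is good for the true mean. Define the increasing concave function
$$
\omega(\Delta)=2\xi+18JB\xi^{1-\alpha}\Delta+J\sqrt{2\Delta}.
$$
Our choice of $\eta$ gives $\omega(144\eta^2)\le4\xi$.

**Lemma 6.1.** Fix $s$ and $\hat g$, and write $p=p(s,\hat g)$, $q=q(s,\hat g)$ and $v=\mathbb E_{a\sim p}\hat g(s,a)$. For $g\in\mathcal F$, let $\Delta=\mathbb E_{a\sim q}(g(s,a)-\hat g(s,a))^2$. Then
$$
\sup_ag(s,a)-v\le\omega(\Delta),\qquad|\mathbb E_{a\sim p}g(s,a)-v|\le\omega(\Delta).
$$

Appendix B defines a concentration event $\mathcal E$ of probability at least $1-\delta$.

**Lemma 6.2.** On $\mathcal E$, every call $i$ at stage $h$, with output $(\pi_h,v)$ and true conditional mean $g_i$, satisfies
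$$
\mathbb E_{\mu_h}e_i[g_i]\le8\xi,\qquad\mathbb E_{s\sim\mu_h}|v(s)-g_i(s,\pi_h)|\le4\xi .
$$

### 6.2 Handling Exponentially Many Tests

Lemma 6.2 controls the losses only on states that $\Pi$ reaches. To compete with every policy, we must know that no policy can make the relevant test large. There are exponentially many tests, so we cannot optimize each one.

Instead, Step 4 approximates the backup of every test by a signed sum of the backups of the listed tests. After a shift and rescaling, all the residuals belong to $\mathcal F$ and have the *same* reference function $1/2$. The single distribution $q(s,1/2)$ therefore certifies that each residual is small at all actions. Only $2k$ directions per stage remain to be optimized.

Let $\mathcal W_h=\{P_hV:V\text{ bounded}\}$. We call iteration $k$ *quiet* if the following hold for every $h<H$, with the lists taken before Step 5.

- **(Q1)** The selected test $b$ satisfies $\|P_h(b-c^\top\psi_{h+1})\|_\infty\le\eta$ for some $c\in\{-1,0,1\}^k$.
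- **(Q2)** Every policy $\pi'$ built in Step 2 satisfies $\mathbb E_{\pi'}|f(z_h)|\le|\Pi|\,\mathbb E_{\mu_h}|f|+\eta$ for all $f\in\mathcal W_h$ with $\|f\|_\infty\le1$.

**Lemma 6.3.** Every run of Algorithm 2 has a quiet iteration.

### 6.3 Soft Truncation

Planning errors at early stages weaken the exploratory policies for later stages. A direct induction loses a polynomial factor at each stage and gives a bound exponential in $H$.

To avoid this, we stop the comparator policy at each state with probability $M$ times the local loss, capped at one. The loss suffered by the surviving comparator is then at most $1/M$ times its stopping probability, up to the covering error. Taking $M$ larger than the polynomial factor turns the recursion into a contraction. Since $M$ depends only logarithmically on $\epsilon$, the exponent $\alpha$ is unchanged.

Stopping must never increase the comparator's payoff. This is why Step 2 plans with the nonnegative function $(v_u-1/2)_+$.

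**Lemma 6.4.** On $\mathcal E$, if iteration $k$ is quiet, then $\hat\pi^k$ is $\epsilon/2$-optimal.

## 7 Conclusion and Future Work

For closed classes with parametric entropy, RL has polynomial sample complexity exactly when the single-state bandits do. The reduction preserves every exponent $\alpha\ge2$, and no such reduction exists for reward-free exploration. We have not shown that regret exponents are preserved: exploring and then committing gives regret of order $K^{\alpha/(\alpha+1)}$ over $K$ episodes. That question remains open, as do the nonparametric case and the optimal dependence on $d$ and $H$.

## Appendix A Comparison of Assumptions

| Work | What controls exploration over actions |
|---|---|
| Wang et al. (2020); Agarwal et al. (2023) | Eluder dimension on state-action pairs |
| Agarwal et al. (2020); Modi et al. (2024); Mhammedi et al. (2023a) | Number of actions |
| Xie et al. (2023) | Coverability of state-action distributions |
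| Agarwal and Zhang (2022) | Linear embedding of the actions |
| Bennett et al. (2024) | Smoothness in the action |
| Agarwal et al. (2024) | Value of a nonlinear G-optimal design |
| Theorem 5.1 | Single-state bandit complexity, which is also necessary |

Where they apply, the earlier results generally have smaller polynomial factors. Some also need less than closedness, such as completeness only for value functions induced by the class. Theorem 5.1 fails under that weaker assumption. A binary tree with one rewarding leaf has two actions and a complete class of log-size $O(H)$, but it requires $2^{\Omega(H)}$ episodes.

## Appendix B Parameters and Concentration

The definitions give $J\le C(\ell+\log C_0)$ and $\log(1+2m/\eta)\le C\alpha(\ell+\log C_0)$, where $C$ does not depend on $C_0$. Hence, for a large absolute constant $C_0$,
$$
(1+2m/\eta)^d<2^m. \tag{1}
$$
In particular, $\log|\mathcal G|\le m$, $\log(12/\eta)\le m$ and $\log|\mathcal B_h|\le Lm$.

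Each call of $\mathrm{Opt}$ uses at most $1+\log_{4/3}|\mathcal G|\le Cm$ batches. The algorithm therefore uses at most $CTLHm\le CH^4m^3$ batches in total.

Every fitted response has $1$-sub-Gaussian noise and a conditional mean in $\mathcal F$. Indeed, in $\mathrm{Plan}(\mathrm{reward})$ this mean is some $Q_l^\pi$. In all other cases, the response lies in $[0,1]$ and its mean is $P_lV$ for some $V:\mathcal S\to[0,1]$.

Let $\mathcal E$ be the event that the following statements hold in every batch.

- **(E1)** Every fit $\hat f$ of a response with conditional mean $g$ satisfies $\|\hat f-g\|_n\le2\eta$.
- **(E2)** If $\nu$ is the sampling law of $z_h$, then $\|x\|_\nu\le\|x\|_n+\eta$. In $\mathrm{Opt}$, this holds for all $x=f-g$ with $f\in\mathcal G$. In Step 4, it holds for all $x=P_h(b-c^\top\psi_{h+1})/T$ with $b\in\mathcal B_{h+1}$ and $c\in\{-1,0,1\}^k$.
- **(E3)** In Step 1, with $\phi=P_h\psi_{h+1}$, we have $\big|\hat{\mathbb E}|c^\top\phi|-\mathbb E_{\mu_h}|c^\top\phi|\big|\le\eta\|c\|_1$ for all $c\in\mathbb R^k$.
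- **(E4)** Each final average return is within $\eta$ of its mean.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the history before a batch. Its samples are then i.i.d., and the responses and functions above are fixed.

Statement (E1) follows from Lemma F.1. Statement (E2) follows from Lemma F.2, since $k+1\le T$ gives $|x|\le1$. Statement (E4) is the sub-Gaussian tail bound.

For (E3), take an $\eta/4$-net of the unit $\ell_1$ ball, of size at most $(12/\eta)^k$. Apply Hoeffding's inequality with accuracy $\eta/2$ at each net point. The bound extends to all $c$ because $c\mapsto|c^\top\phi(z)|$ is homogeneous and $1$-Lipschitz in $\ell_1$.

By a union bound, a batch fails with probability at most $\exp(CLm-n\eta^2/8)$. This is at most $e^{-m}$ when $C_1$ is large. Finally, $CH^4m^3e^{-m}\le\delta$ when $C_0$ is large. ∎

## Appendix C Proof of Theorem 5.1

By Lemmas 6.3 and 6.4, on $\mathcal E$ some candidate is $\epsilon/2$-optimal. By (E4), the returned policy loses at most a further $2\eta\le\epsilon/2$. Lemma B.1 gives the success probability.

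There are at most $CH^4m^3$ batches, each of size $n\le CH^2m^2\eta^{-2}$. Moreover, $\eta^{-2}\le C\ell^2B\xi^{-\alpha}$ and $\xi^{-1}\le Cm^7H^{11}/\epsilon$. Multiplying these bounds gives the first expression in the theorem. The second follows from $\ell\le m$ and $\alpha\ge2$. ∎

## Appendix D Proof of the Lemmas in Section 6

### D.1 Proof of Lemma 6.1

We omit $s$ from the notation. Let $\Delta_j=\mathbb E_{q_j}(g-\hat g)^2$.

By the chain rule, the KL divergence of the law of a run under $\hat g$ from its law under $g$ is $n_j\Delta_j/2$. If $n_j\Delta_j\le1/9$, Pinsker's inequality bounds the total variation distance by $1/6$. Each simulated run at accuracy $t_j$ then returns a $t_j$-optimal arm for $g$ with probability at least $1/2$.

Let $G\in[0,1]$ be the smallest value of $\sup g-g(a)$ over all candidates. Whether or not $n_j\Delta_j\le1/9$, we have
$$
\Pr(G>t_j)\le2^{-J}+9n_j\Delta_j .
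$$
Also $G\le\xi+\sum_jt_j\mathbf 1\{G>t_j\}$, $t_jn_j\le B\xi^{1-\alpha}$ and $\sum_j\Delta_j\le2J\Delta$. It follows that
$$
\mathbb EG\le2\xi+18JB\xi^{1-\alpha}\Delta .
$$

Let $D$ be the largest value of $|g-\hat g|$ over all candidates. Then
$$
\mathbb ED^2\le J\sum_j\mathbb E_{o_j}(g-\hat g)^2\le2J^2\Delta .
$$
The selected candidate $a$ maximizes $\hat g$ among the candidates. Hence $\hat g(a)\ge\sup g-G-D$. It also satisfies $|g(a)-\hat g(a)|\le D$. Taking expectations proves both claims. ∎

### D.2 Proof of Lemma 6.2

Write $g=g_i$. By (E1), a member of $\mathcal G$ within $\eta$ of $g$ is never removed. The call therefore stops with $|\mathcal V'|\ge\frac34|\mathcal V|$.

Let $\nu$ be the sampling law in the last batch. Each $f\in\mathcal V'$ has $\|f-g\|_n\le5\eta$, so $\|f-g\|_\nu\le6\eta$ by (E2).

Fix $z$. Since $\hat g(z)$ is a median, at least half of the members of $\mathcal V$ satisfy $|f(z)-g(z)|\ge|\hat g(z)-g(z)|$. At least $|\mathcal V|/4$ of these lie in $\mathcal V'$. Thus
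$$
(\hat g(z)-g(z))^2\le\frac4{|\mathcal V|}\sum_{f\in\mathcal V'}(f(z)-g(z))^2,
$$
which gives $\|\hat g-g\|_\nu^2\le144\eta^2$.

Let $\Delta(s)$ be the quantity in Lemma 6.1, so that $\mathbb E_{\mu_h}\Delta(s)=\|\hat g-g\|_\nu^2$. By that lemma, $|v(s)-g(s,\pi_h)|\le\omega(\Delta(s))$ and $e_i[g](s)\le2\omega(\Delta(s))$. Jensen's inequality gives $\mathbb E_{\mu_h}\omega(\Delta(s))\le\omega(144\eta^2)\le4\xi$. ∎

### D.3 Proof of Lemma 6.3

We first show that $\dim\mathcal W_h\le d$. The space is spanned by backups of $[0,1]$-valued functions. Suppose that $r$ such backups $P_hV_1,\dots,P_hV_r$ are linearly independent. By closedness, $\mathcal F$ contains $r^{-1}\sum_ix_iP_hV_i$ for all $x\in[0,1]^r$. All norms on $\mathbb R^r$ are equivalent, so a $u$-cover of $\mathcal F$ has at least $(c/u)^r$ members, for some $c>0$ independent of $u$. Letting $u\to0$ in Assumption 3.2 gives $r\le d$.

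Fix $h$, and suppose that (Q1) fails in $m$ iterations. Each selected test is appended to the list. The backups of these $m$ tests therefore satisfy the hypothesis of Lemma F.4 in $(\mathcal W_h,\|\cdot\|_\infty)$. This contradicts (1).

Next suppose that (Q2) fails at stage $h$ in $m$ iterations, with witnesses $(\pi^i,f_i)$ in chronological order. Define linear functionals on $\mathcal W_h$ by
$$
\Lambda_i(f)=\mathbb E_{\pi^i}\big[\operatorname{sign}(f_i(z_h))f(z_h)\big].
$$
Each has dual norm at most one. The policies $\pi^j$ with $j<i$ are distinct entries of $\Pi$ when $\pi^i$ is built. For all $c_j\in\{-1,0,1\}$, we thus have
$$
\Big(\Lambda_i-\sum_{j<i}c_j\Lambda_j\Big)(f_i)\ge\mathbb E_{\pi^i}|f_i|-\sum_{\pi'\in\Pi}\mathbb E_{\pi'}|f_i|>\eta .
$$
Lemma F.4, applied in the dual space, again contradicts (1).

Hence at most $2(H-1)(m-1)<T-1$ iterations fail to be quiet. ∎

### D.4 Proof of Lemma 6.4

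All objects below belong to the quiet iteration $k$, before Step 5. When the stage $h<H$ is clear, write $\phi=P_h\psi_{h+1}$ and $N(c)=\mathbb E_{\mu_h}|c^\top\phi|$.

**Part 1: every test has a small residual.** We claim that for each $b\in\mathcal B_{h+1}$ there are $c\in\{-1,0,1\}^k$ and $g\in\mathcal F$ such that
$$
P_hb=c^\top\phi+2T(g-\tfrac12),\qquad
\mathbb E_{\mu_h}e_0[g]\le4\xi,\qquad
N(c)\le\mathbb E_{\mu_{h+1}}b+12T\eta. \tag{2}
$$

By (Q1) and (E1), the objective in Step 4 is at most $\eta+2(k+1)\eta$ at the selected test. That test is a maximizer, so the same bound holds for $b$. Applying (E1) again, some $c\in\{-1,0,1\}^k$ satisfies
$$
\|P_hb-c^\top\phi\|_n\le(4k+5)\eta\le5T\eta .
$$
Let $x=(P_hb-c^\top\phi)/T$ and $g=(1+x)/2$. This gives the identity in (2), and (E2) gives $\|x\|_{\nu_h}\le6\eta$.

Since $|b-c^\top\psi_{h+1}|\le T$, both $g$ and $1-g$ are backups of $[0,1]$-valued functions, so both belong to $\mathcal F$. Apply Lemma 6.1 to each of them with reference $1/2$. This gives $e_0[g](s)\le\omega(\Delta(s))$, where
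$$
\Delta(s)=\tfrac14\mathbb E_{a\sim q(s,1/2)}x(s,a)^2 .
$$
By the definition of $\nu_h$, we have $\mathbb E_{\mu_h}\Delta(s)\le\frac12\|x\|_{\nu_h}^2\le18\eta^2$. Jensen's inequality proves the second claim in (2).

The third claim follows from $b\ge0$, $\mathbb E_{\mu_h}P_hb=\mathbb E_{\mu_{h+1}}b$ and $\mathbb E_{\mu_h}|x|\le2\|x\|_{\nu_h}\le12\eta$.

**Part 2: the stopping functions.** We define $b_H,\dots,b_1$ in this order. For a call $i\in I_h$, let $g_{h,i}$ be its true conditional mean. Set $g_{H,0}=1/2$. For $h<H$, let $c_h$ and $g_{h,0}$ be given by (2) with $b=b_{h+1}$.

Choose $f_{h,i}\in\mathcal G$ within $\eta$ of $g_{h,i}$, and set
$$
b_h=\min\Big\{1,\;M\sum_{i\in I_h}e_i[f_{h,i}]\Big\}\in\mathcal B_h .
$$
By Lemma 6.2, (2) and the Lipschitz property of the losses,
$$
\mathbb E_{\mu_h}b_h\le ML(8\xi+2\eta)\le\beta,\qquad\text{where }\beta=80T^3H^2\xi. \tag{3}
$$
Considering the cases $b_h(s)=1$ and $b_h(s)<1$ separately, we also have the pointwise bound
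$$
(1-b_h)\,e_i[g_{h,i}]\le b_h/M+2\eta\qquad(i\in I_h).
$$

Fix any comparator policy $\pi$. Define
$$
w_h=\prod_{l<h}(1-b_l(s_l)),\qquad
\kappa_h=\mathbb E_\pi[w_hb_h(s_h)],\qquad
\theta_h=\frac{\kappa_h}M+2\eta .
$$
Thus $w_h$ is the weight that survives to stage $h$, and $\kappa_h$ is the probability of stopping there. Let $\kappa=\sum_h\kappa_h$ and $\theta=\sum_h\theta_h=\kappa/M+2H\eta$. The pointwise bound implies
$$
\mathbb E_\pi\big[w_{h+1}\,e_i[g_{h,i}](s_h)\big]\le\theta_h\qquad(i\in I_h). \tag{4}
$$

**Part 3: one direction.** Fix $h<H$ and a direction $u$ from Step 2. We claim that
$$
\mathbb E_\pi[w_{h+1}u^\top\phi(z_h)]\le|\Pi|N(u)+2T\big(\theta+4|\Pi|\xi+2\eta\big). \tag{5}
$$
Write $\pi'=\pi^{h,u}$, $y=(v_u-\frac12)_+$ and $g_u=\frac12+\frac{u^\top\phi}{2T}$. For $l\le h$, let $U_l(s)=\mathbb E_{\pi'}[y(s_h)\mid s_l=s]\ge0$.

For $l<h$, the call $i$ that produced $\pi'_l$ has conditional mean $g_{l,i}=P_lU_{l+1}$, and $U_l(s)=g_{l,i}(s,\pi'_l)$. Hence $g_{l,i}(s,a)\le U_l(s)+e_i[g_{l,i}](s)$ for all $a$. The weight $w_{l+1}$ depends only on $s_1,\dots,s_l$, and $w_{l+1}\le w_l$. Using $U_l\ge0$ and (4),
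$$
\mathbb E_\pi[w_{l+1}U_{l+1}(s_{l+1})]=\mathbb E_\pi[w_{l+1}g_{l,i}(z_l)]\le\mathbb E_\pi[w_lU_l(s_l)]+\theta_l .
$$
At stage $h$, the call $i$ that produced $v_u$ has conditional mean $g_u$. It satisfies $g_u(s,a)-\frac12\le y(s)+e_i[g_u](s)$. Applying (4) once more and chaining the inequalities gives
$$
\mathbb E_\pi\big[w_{h+1}(g_u(z_h)-\tfrac12)\big]\le\mathbb E_{\pi'}y(s_h)+\theta. \tag{6}
$$

Let $\zeta(s)=|v_u(s)-g_u(s,\pi'_h)|\in[0,1]$. Then
$$
\mathbb E_{\pi'}y(s_h)\le\mathbb E_{\pi'}|g_u(z_h)-\tfrac12|+\mathbb E_{\pi'}\zeta(s_h).
$$
By (Q2), the first term is at most $|\Pi|N(u)/(2T)+\eta$.

The second term is at most $4|\Pi|\xi+\eta$. For $h\ge2$, this follows from Lemma 6.2 and from (Q2) applied to the nonnegative function $P_{h-1}\zeta$. For $h=1$, it follows from Lemma 6.2 because $s_1$ is fixed. Substituting into (6) and multiplying by $2T$ proves (5).

**Part 4: contraction.** Fix $h<H$ and write $c=c_h$. Changing the signs of the basis vectors if necessary, write $c=\sum_{j=1}^k\lambda_ju_j$ with all $\lambda_j\ge0$. Both signs were used in Step 2, so (5) applies to each $u_j$. Orthonormality gives
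$$
\lambda_j\le\sqrt k,\qquad\|u_j\|_1\le\sqrt k,\qquad\sum_j\lambda_j\le k .
$$
By (E1) and (E3), $|\hat N(c')-N(c')|\le3\eta\|c'\|_1$ for all $c'$. Lemma F.3, followed by (2) and (3), therefore gives
$$
\lambda_jN(u_j)\le\sqrt k\,\hat N(c)+3k\eta\le T\big(N(c)+6T\eta\big)\le T(\beta+18T\eta).
$$

Now $\kappa_{h+1}=\mathbb E_\pi[w_{h+1}P_hb_{h+1}(z_h)]$. Insert the identity in (2). Bound its residual by (4) with $i=0$, and bound each direction by (5). Since $k+1\le T$ and $\eta\le\xi$,
$$
\begin{aligned}
\kappa_{h+1}
&\le2T\theta+|\Pi|T^2(\beta+18T\eta)+2Tk\big(\theta+4|\Pi|\xi+2\eta\big)\\
&\le2T^2\theta+|\Pi|T^2(\beta+30T\xi)\\
&\le2T^2\theta+4T^4H\beta .
\end{aligned}
$$
The last line uses $30T\xi\le\beta$ and $|\Pi|\le2T^2H$. The same bound holds for $\kappa_1=b_1(s_1)\le\beta$.

Summing over the stages and using $M=4T^2H$, we obtain
$$
\kappa\le\frac\kappa2+4T^2H^2\eta+4T^4H^2\beta .
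$$
Hence $\kappa\le648T^7H^4\xi$, and
$$
\kappa+\theta\le1000T^7H^4\xi\le\epsilon/2. \tag{7}
$$

**Part 5: the reward.** Let $A_h=V_h^\pi-V_h^{\hat\pi^k}$, so that $A_h\le1$ and $A_{H+1}=0$. The call $i$ that produced $\hat\pi_h^k$ has conditional mean $g_{h,i}=Q_h^{\hat\pi^k}$. The Bellman equations give
$$
A_h(s)\le e_i[g_{h,i}](s)+\mathbb E_\pi[A_{h+1}(s_{h+1})\mid s_h=s].
$$
Multiply this inequality by $1-b_h(s)$, and add $b_h(s)$ times the inequality $A_h(s)\le1$. By (4),
$$
\mathbb E_\pi[w_hA_h(s_h)]\le\kappa_h+\theta_h+\mathbb E_\pi[w_{h+1}A_{h+1}(s_{h+1})].
$$
Thus $A_1(s_1)\le\kappa+\theta\le\epsilon/2$ by (7). Since $\pi$ was arbitrary, the lemma follows. ∎

## Appendix E Proof of the Converse Results

### E.1 Proof of Proposition 5.2 and Corollary 5.3

Fix $s$. For $f\in\mathcal F$, consider the MDP that starts at $s$, always moves to $s$, pays nothing before stage $H$, and has $R_H\sim N(f(z_H),1)$. All its backups are constant, as are its functions $Q_h^\pi$ for $h<H$. Also $Q_H^\pi=f$. Hence Assumption 3.1 holds.

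One episode can be simulated with one pull of the bandit $f(s,\cdot)$. Run the RL algorithm and output an arm drawn from $\hat\pi_H(s)$. If $\hat\pi$ is $\epsilon$-optimal, Markov's inequality shows that this arm is $6\epsilon$-optimal with probability at least $5/6$. The total failure probability is at most $1/3$, which proves the proposition.

Part 1 of the corollary follows from the proposition and Theorem 5.1 with $\delta=1/6$.

For Part 2, the proposition shows that the left side is at least the right side. If $\alpha$ exceeds the right side, then $n_{\mathcal F}(t)\le Bt^{-\alpha}$ on $(0,1]$ for some finite $B$, because $n_{\mathcal F}$ is nonincreasing. Theorem 5.1 then bounds the left side by $\alpha$. ∎

### E.2 Proof of Theorem 5.4

**Construction.** Let $\mathcal C$ be a maximal set of unit vectors in $\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. A spherical cap $\{y:\langle x,y\rangle\ge1/2\}$ has normalized measure at most $e^{-d_0/8}$ (Ball, 1997). Maximality and a volume bound give $e^{d_0/8}\le|\mathcal C|\le3^{d_0}$.

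The states are $s_1$ and the pairs $(i,\pm)$ for $i\in[d_0]$. The actions are the points $y$ of the unit ball, together with one extra action $a_x$ for each $x\in\mathcal C$. For a hidden $x^*\in\mathcal C$, set
$$
\varphi(y)=y,\qquad\varphi(a_{x^*})=1.1\,x^*,\qquad\varphi(a_x)=0\quad(x\ne x^*),
$$
$$
P_1\big((i,\pm)\mid s,a\big)=\frac{1\pm\varphi_i(a)/2}{2d_0}.
$$
Rewards are indexed by $w\in[-1,1]^{d_0}$. The reward at stage two in state $(i,\pm)$ is $(1\pm w_i)/2$, and all other rewards are zero.

Let $\mathcal F$ contain all $[0,1]$-valued functions of the state alone, and their backups under each of these kernels. Assumption 3.1 holds by construction. Discretizing the $2d_0+1$ state values gives a $u$-cover of size at most $(1+|\mathcal C|)\lceil1/u\rceil^{2d_0+1}$. Hence $d\le Cd_0$.

**The bandit problems.** Every function in a slice has the form $a\mapsto\text{const}+\langle\varphi(a),\vartheta\rangle$ for some $x^*$ and $\vartheta\in\mathbb R^{d_0}$.

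Pull each signed coordinate vector $O(d_0/t^2)$ times. By Markov's inequality, the resulting estimate satisfies $\|\hat\vartheta-\vartheta\|_2\le t/100$ with probability at least $5/6$. Form two candidates: the point $y=\hat\vartheta/\|\hat\vartheta\|_2$, taken to be zero if $\hat\vartheta=0$, and the action $a_x$ for which $x$ maximizes $\langle x,\hat\vartheta\rangle$.

We have $\langle y,\vartheta\rangle\ge\|\vartheta\|_2-t/50$. So $y$ is $t/2$-optimal unless
$$
1.1\langle x^*,\vartheta\rangle>\|\vartheta\|_2+t/4 .
$$
In that case $\|\vartheta\|_2>2.5t$. The angle between $x^*$ and $\vartheta$ is then below $25^\circ$, and the angle between $\vartheta$ and $\hat\vartheta$ is below $1^\circ$. Members of $\mathcal C$ are at least $60^\circ$ apart, so the second candidate is the optimal action $a_{x^*}$.

Another $O(1/t^2)$ pulls estimate both candidates to within $t/4$ with probability at least $5/6$. Choosing the better estimate gives $n_{\mathcal F}(t)\le Cd_0^2/t^2$.

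**Reward-free exploration.** For the reward $w=x\in\mathcal C$, the first action $a$ has value $\frac12+\langle\varphi(a),x\rangle/(4d_0)$. Consider a $1/(100d_0)$-optimal policy for this reward.

- If $x=x^*$, every action other than $a_x$ loses at least $1/(40d_0)$. The policy therefore plays $a_x$ with probability at least $0.6$.
- If $x\ne x^*$, the action $a_x$ loses $1/(4d_0)$. The policy therefore plays it with probability at most $0.04$.

A successful reward-free learner thus identifies $x^*$.

Draw $x^*$ uniformly from $\mathcal C$. Couple the interaction with one in which $\varphi(a_x)=0$ for every $x$. The two interactions agree until $a_{x^*}$ is played at the first stage, and the second is independent of $x^*$. After $K$ episodes, the probability of identifying $x^*$ is therefore at most $(K+1)/|\mathcal C|$. Success probability $1/2$ requires $K\ge e^{d_0/8}/2-1$. ∎

## Appendix F Auxiliary Lemmas

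**Lemma F.1.** Suppose that $n$ independent responses have conditional mean $g$ and $1$-sub-Gaussian noise, and that some $f_0\in\mathcal G$ has $\|f_0-g\|_\infty\le\eta$. Then the fit satisfies $\|\hat f-g\|_n\le2\eta$ with probability at least $1-|\mathcal G|e^{-n\eta^2/8}$.

*Proof.* Condition on the design points, and fix $f\in\mathcal G$ with $x=\|f-g\|_n>2\eta$. Then $\|f-f_0\|_n\le3x/2$. The total squared loss of $f$ minus that of $f_0$ has mean at least $3nx^2/4$. It is sub-Gaussian with variance proxy $4n\|f-f_0\|_n^2\le9nx^2$. It is therefore nonpositive with probability at most $e^{-nx^2/32}\le e^{-n\eta^2/8}$. A union bound finishes the proof. ∎

**Lemma F.2.** For a fixed function $x$ with $|x|\le1$ and $n$ i.i.d. samples from $\nu$, we have $\Pr(\|x\|_\nu>\|x\|_n+\eta)\le e^{-n\eta^2}$.

*Proof.* For i.i.d. variables in $[0,1]$ with mean $b$, the empirical mean is at most $a\le b$ with probability at most $e^{-n\,\mathrm{kl}(a,b)}$ (Hoeffding, 1963). Here $\mathrm{kl}$ is the Bernoulli relative entropy. Apply this to $x^2$ and use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. ∎

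**Lemma F.3.** For every seminorm $N$ on $\mathbb R^k$ there is an orthonormal basis $u_1,\dots,u_k$ such that $|\langle c,u_j\rangle|N(u_j)\le\sqrt k\,N(c)$ for all $c$ and $j$.

*Proof.* Apply John's theorem (see Ball, 1997) to the quotient by the null space of $N$. It gives a positive semidefinite matrix $\Sigma$ with $N(c)\le\sqrt{c^\top\Sigma c}\le\sqrt k\,N(c)$. For an orthonormal eigenbasis of $\Sigma$,
$$
|\langle c,u_j\rangle|N(u_j)\le|\langle c,u_j\rangle|\sqrt{u_j^\top\Sigma u_j}\le\sqrt{c^\top\Sigma c}\le\sqrt k\,N(c).\qquad∎
$$

**Lemma F.4.** Let $x_1,\dots,x_m$ have norm at most one in a normed space of dimension at most $d$. Suppose that $\|x_i-\sum_{j<i}c_jx_j\|>\eta$ for all $i$ and all $c_j\in\{-1,0,1\}$. Then $2^m\le(1+2m/\eta)^d$.

*Proof.* For two distinct subsets of $[m]$, consider the largest index at which they differ. The hypothesis at that index shows that their sums are more than $\eta$ apart. The $2^m$ balls of radius $\eta/2$ around the subset sums are therefore disjoint, and they lie in a ball of radius $m+\eta/2$. Comparing volumes proves the claim. ∎
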